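# RELAXED COUNTERFACTUAL FAIRNESS UNDER CROSS-ENTROPY: SHARP RATES FOR GENERATOR ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relaxed counterfactual fairness lets a predictor keep a fraction $\epsilon$ of each individual's Bayes-optimal counterfactual gap. Under cross-entropy loss, the existing analysis bounds the cost of an imperfect counterfactual generator linearly in its error $h$, provided that all probabilities stay away from 0 and 1. We determine the worst-case rates without this condition. We consider binary outcomes, invertible causal models with an independent sensitive attribute, Lipschitz Bayes probabilities, fixed group proportions, and fixed $\epsilon\in(0,1)$. Error is the larger of the risk above the Pareto frontier and the mean violation of the fairness constraint. If some union of groups has probability in $[\epsilon/(1+\epsilon),\epsilon)$, then even with a known Bayes predictor the plug-in method has error of order $h^{1/2}$, and the best possible order is $h^{2/3}$. If no union does, but one has probability exactly $\epsilon$, the two orders are $h^{2/3}$ and $h^{3/4}$. Otherwise both are linear. Label smoothing attains the optimal rates, and the lower bounds hold for methods that know the entire observational distribution.

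## 1 INTRODUCTION

Counterfactual fairness (CF) asks that a prediction stay the same when an individual's sensitive attribute is changed by intervention (Kusner et al., 2017). Enforcing it takes a generator of counterfactual covariates, and in applications this generator is estimated. The practical value of an optimal fair predictor therefore depends on how much of its performance survives generator error.

Zhou et al. (2024) derived the optimal predictor under exact CF. They proved bounds linear in the generator error, assuming Lipschitz logits in the case of cross-entropy. Anonymous (2026) allowed each individual's prediction gap to be at most $\epsilon$ times the Bayes gap $\delta$, and found the resulting Pareto frontier for two groups. Their Proposition 5.3 bounds the cross-entropy risk of a plug-in predictor above that frontier by

$$C_\rho(1-\epsilon)^2\{h\,\mathbb E|\delta|+h^2\}.$$

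Here $h$ is the generator error times the Lipschitz constant of the Bayes probabilities. All probabilities are assumed to lie in $[\rho,1-\rho]$, and $C_\rho$ is unspecified. The bound gives no uniform guarantee when the outcome is nearly impossible for some individuals, and it is not accompanied by a lower bound.

Minimax results are available for other fairness problems. Chzhen & Schreuder (2022) treat a relative relaxation of demographic parity under squared loss. Generali Lince et al. (2026) obtain the rate $n^{-1/3}$, up to logarithms, for a distributional form of CF under squared loss. Their latent variable is known, and their rate comes from estimating conditional distributions. Rezaei et al. (2020) observed that group-fairness constraints truncate log-loss predictors. To our knowledge, no earlier work determines the cost of generator error for the relaxed cross-entropy problem.

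We show that this cost is governed by a subset-sum condition on the group proportions. With proportions and $\epsilon\in(0,1)$ fixed, and under Assumptions 1 and 2 below, we make the following contributions.

- We determine the worst-case order of the plug-in error for any finite number of groups and every $\rho\in[0,1/4]$, when the Bayes predictor is known. At $\rho=0$ it is $h$, $h^{2/3}$ or $h^{1/2}$.
- We prove a lower bound for all methods and match it by label smoothing. At $\rho=0$ the minimax order is $h$, $h^{3/4}$ or $h^{2/3}$, plus a term linear in the error of the estimated Bayes predictor.
- We show that the same obstruction appears in finite samples. In a Gaussian location model, with the worst case taken over known Lipschitz Bayes predictors, the minimax rate is $n^{-1/2}$, $n^{-3/8}$ or $n^{-1/3}$.

## 2 SETUP

Let $A\in\{1,\dots,K\}$, $K\ge2$, be the sensitive attribute. Write $w_a=\mathbb P(A=a)>0$ and $w(T)=\sum_{a\in T}w_a$. An individual with latent state $u$ has covariates $x_a(u)$ under $A\leftarrow a$, taking values in a metric space $\mathcal X$. The outcome $Y$ is binary. Put $\mu(x,a)=\mathbb P(Y=1\mid X=x,A=a)$, $\mu_a(u)=\mu(x_a(u),a)$ and $\mu(u)=(\mu_a(u))_a$.

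**Assumption 1.** *$A$ is independent of $U$, and each map $u\mapsto x_a(u)$ is injective.*

**Assumption 2.** *Each $\mu(\cdot,a)$ is $L$-Lipschitz with values in $[\rho,1-\rho]$, where $0\le\rho\le1/4$. The estimates $\hat G$ and $\hat\mu$ satisfy $\hat G(x,a,a)=x$ and*

$$\operatorname{dist}\big(\hat G(x_a(u),a,a'),\,x_{a'}(u)\big)\le\eta_G,\qquad |\hat\mu(x,a)-\mu(x,a)|\le\eta_\phi$$

*for all arguments.*

These are the conditions of Anonymous (2026), extended to allow $K>2$ and $\rho=0$. We set $h=L\eta_G$ and call a model together with such estimates an *instance*.

**Risk.** Let $\ell(z,p)=-p\log z-(1-p)\log(1-z)$, with $0\log0=0$. Its derivatives in $z$ are

$$\ell'(z,p)=\frac{1-p}{1-z}-\frac pz=\frac{z-p}{z(1-z)},\qquad \ell''(z,p)=\frac p{z^2}+\frac{1-p}{(1-z)^2}\ge1.$$

For a predictor $\phi$ with values in $[0,1]$, write $\phi_a(u)=\phi(x_a(u),a)$. Its risk is $R(\phi)=\mathbb E\sum_aw_a\ell(\phi_a(U),\mu_a(U))$.

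**Fairness violation.** Fix $\epsilon\in(0,1)$ and define

$$V_\phi(u)=\max_{a,a'}\big(|\phi_a(u)-\phi_{a'}(u)|-\epsilon|\mu_a(u)-\mu_{a'}(u)|\big)_+,\qquad V(\phi)=\mathbb E\,V_\phi(U).$$

The relaxed CF constraint is $V(\phi)=0$. Let $\phi^\epsilon$ minimize $R$ under this constraint.

**Distance from the frontier.** Risk alone admits no meaningful lower bound, since the unfair predictor $\mu$ has risk at most $R(\phi^\epsilon)$. We therefore use

$$\operatorname{Err}(\phi)=\max\{R(\phi)-R(\phi^\epsilon),\ V(\phi)\}.$$

Throughout, $c$, $C$, $h_0$ and the constants implicit in $\asymp$ and $O(\cdot)$ are positive and depend only on $(w,\epsilon)$.

## 3 THE OPTIMAL PREDICTOR AND ITS SENSITIVITY

For $p\in[0,1]^K$, define

$$F_p(y)=\sum_aw_a\,\ell(y+\epsilon p_a,p_a),\qquad 0\le y\le1-\epsilon.$$

**Proposition 3.1.** *$F_p$ has a unique minimizer $b(p)$, which is continuous in $p$. For $p\in(0,1)^K$ it is interior and solves $F_p'(b(p))=0$. Under Assumption 1, an optimal relaxed predictor is*

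$$\phi^\epsilon_a(u)=b(\mu(u))+\epsilon\mu_a(u).$$

For two groups and interior probabilities, this is Theorem 3.3 of Anonymous (2026). Counterfactual information enters only through the common offset $b$. Its regularity depends on the *phase* of $(w,\epsilon)$, which we define together with two exponents.

| Phase | Condition on the sets $T\subseteq\{1,\dots,K\}$ | $\alpha$ | $\gamma=\frac1{2-\alpha}$ |
|---|---|---|---|
| critical | some $w(T)$ lies in $[\frac{\epsilon}{1+\epsilon},\epsilon)$ | $1/2$ | $2/3$ |
| borderline | not critical, and some $w(T)$ equals $\epsilon$ | $2/3$ | $3/4$ |
| regular | no $w(T)$ lies in $[\frac{\epsilon}{1+\epsilon},\epsilon]$ | $1$ | $1$ |

**Theorem 3.2.** *For $0<r\le1/2$ and $p\in[r,1-r]^K$,*

$$\|\nabla b(p)\|_1\le Cr^{\alpha-1}.\tag{1}$$

*For $\rho\in[0,1/4]$, $h\in(0,1/4]$ and $p,p'\in[\rho,1-\rho]^K$ with $\|p-p'\|_\infty\le h$,*

$$|b(p)-b(p')|\le Ch(\rho+h)^{\alpha-1}.\tag{2}$$

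To see where the interval comes from, give success probability $v$ to a set of groups of total mass $m$, and probability 0 to the rest. Raising the offset from 0 costs the latter groups at rate $1-m$. It benefits the former at rate $m(1-\epsilon)/\{\epsilon(1-\epsilon v)\}$. These rates balance for some $v\in(0,1]$ exactly when $m\in[\epsilon/(1+\epsilon),\epsilon)$. At the balance point, changing the probability 0 to $s$ moves the offset by order $\sqrt s$. This is an instance of the square-root behavior of log-barrier minimizers without strict complementarity (Wright & Orban, 2002).

## 4 PLUG-IN AND SMOOTHED CONSTRUCTIONS

For a function $f(x,a)$ with values in $[0,1]$, define

$$\Phi[f](x,a)=b\Big(\big(f(\hat G(x,a,a'),a')\big)_{a'}\Big)+\epsilon f(x,a).$$

When $\mu$ is known, the plug-in predictor of Anonymous (2026) is $\hat\phi=\Phi[\mu]$.

Our predictor applies label smoothing (Szegedy et al., 2016) before solving for the offset. For $t>0$ with $t\ge2\eta_\phi$, let

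$$\bar\mu(x,a)=\inf_{x'}\{\hat\mu(x',a)+L\operatorname{dist}(x,x')\},\qquad \tilde\mu=\frac{\bar\mu+t}{1+2t},\qquad \tilde\phi_t=\Phi[\tilde\mu].$$

The first step is the Lipschitz envelope of McShane (1934). It has no effect if $\hat\mu$ is already $L$-Lipschitz.

## 5 SHARP RATES UNDER LIMITED CAUSAL KNOWLEDGE

In this section, suprema run over all instances satisfying Assumptions 1 and 2 with the given $L,\eta_G,\eta_\phi,\rho$.

### 5.1 The plug-in predictor

**Theorem 5.1 (plug-in rate).** *Let $\eta_\phi=0$ and $0<h\le h_0$. Then*

$$\sup\{R(\hat\phi)-R(\phi^\epsilon)\}\ \asymp\ \sup V(\hat\phi)\ \asymp\ h(\rho+h)^{\alpha-1}.$$

Thus the linear rate survives the removal of the interiority condition exactly in the regular phase.

### 5.2 The smoothed predictor

**Proposition 5.2 (smoothing).** *Let $0<t\le1$ and $t\ge2\eta_\phi$. In every instance, both $R(\tilde\phi_t)-R(\phi^\epsilon)$ and $\sup_uV_{\tilde\phi_t}(u)$ are at most*

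$$4t+Ch(\rho+t)^{\alpha-1}.$$

The fairness guarantee holds for every individual. When $\rho=\eta_\phi=0$, the two terms balance at $t=h^\gamma$. Outside the regular phase, this amount of smoothing is much larger than the generator error.

### 5.3 Arbitrary methods

A *method* receives $\mathcal X$, $\hat G$, $\hat\mu$, the parameters $w,\epsilon,L,\eta_G,\eta_\phi,\rho$, and the law of $(X,A)$. It returns a predictor $\phi$, possibly at random.

**Theorem 5.3 (minimax rate).** *For $0<h\le h_0$ and $0\le\eta_\phi\le h_0$,*

$$\inf_{\text{methods}}\ \sup\ \mathbb E\operatorname{Err}(\phi)\ \asymp\ \eta_\phi+h(\rho+h^\gamma)^{\alpha-1}.$$

*This order is attained by $\tilde\phi_t$ with $t=2\eta_\phi+h(\rho+h^\gamma)^{\alpha-1}$. At $\rho=0$ it equals $\eta_\phi+h^\gamma$.*

When $\eta_\phi=0$, a method knows the whole law of $(X,A,Y)$, so further observational data cannot help. The lower bound uses two causal models that have the same observational law but pair individuals slightly differently. Fairness in both forces the offset to vary slowly along chains of pairings, while accuracy forces it to follow the steep function $b$.

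Fairness across several candidate models was proposed by Russell et al. (2017). Chains of counterfactuals are used by Nilforoshan et al. (2022) to show that exactly fair policies can be forced to be constant.

**Remark 5.4 (exact feasibility).** The exponent $2/3$ persists if violations are forbidden. Take $K=2$, the critical phase and $\rho=\eta_\phi=0$, and restrict to instances with $|\mu_1(u)-\mu_2(u)|\ge\delta_0$, for a sufficiently small constant $\delta_0>0$. Let $t=h^{2/3}$ and $\tau=Ct/(\epsilon\delta_0)$. For small $h$, Proposition 5.2 shows that $(1-\tau)\tilde\phi_t+\tau/2$ has no violation, and the mixing adds at most $-\log(1-\tau)$ to the risk. The critical instances in the proof of Theorem 5.3 have gaps bounded away from zero. Hence the best always-feasible method has worst-case risk of order $h^{2/3}$ above the frontier.

## 6 EXAMPLES

### 6.1 Group proportions

For two groups with minority proportion $\pi\le1/2$, a level $\epsilon\in(0,1)$ is critical exactly when

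$$\pi<\epsilon\le\frac{\pi}{1-\pi}\qquad\text{or}\qquad\epsilon>1-\pi.$$

For $\pi=1/4$ and $\rho=\eta_\phi=0$, the rates are as follows.

| $\epsilon$ | $(0,\frac14)$ | $\frac14$ | $(\frac14,\frac13]$ | $(\frac13,\frac34)$ | $\frac34$ | $(\frac34,1)$ |
|---|---|---|---|---|---|---|
| plug-in | $h$ | $h^{2/3}$ | $h^{1/2}$ | $h$ | $h^{2/3}$ | $h^{1/2}$ |
| minimax | $h$ | $h^{3/4}$ | $h^{2/3}$ | $h$ | $h^{3/4}$ | $h^{2/3}$ |

For two equal groups, every $\epsilon<1/2$ is regular and every $\epsilon>1/2$ is critical. With many groups, the phase is critical whenever $\max_aw_a\le\epsilon^2/(1+\epsilon)$, because the partial sums of the weights cannot skip the interval.

### 6.2 A Gaussian location model

**Corollary 6.1.** *Let $U\sim N(0,1)$ be independent of $A$, and let $X=U+\tau_A$ with $\tau\in[-1,1]^K$ unknown. A learner knows $w$ and $\mu$ and observes $n$ independent copies of $(X,A,Y)$. For large $n$, its minimax expected $\operatorname{Err}$, over all such $\tau$ and all $[0,1]$-valued $\mu$ that are 1-Lipschitz in $x$, is of order $n^{-\gamma/2}$.*

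The generator here is a translation and can be estimated at rate $n^{-1/2}$. Even so, with two equal groups and $\epsilon>1/2$, no learner approaches the frontier uniformly faster than $n^{-1/3}$.

## 7 DISCUSSION

With probabilities bounded away from 0 and 1, the factor $(1-\epsilon)^2$ in the earlier bound suggests that relaxing fairness reduces the dependence on the generator. Without that restriction, relaxing fairness can worsen the exponent, and the exponent need not be monotone in $\epsilon$. The two sources of error also behave differently. An error in $\hat\mu$ is shared by all counterfactual versions of an individual, and its minimax cost is linear. Generator error makes these versions compute their common offset from different inputs.

Our rates are worst-case rates, and the hard instances depend on $h$. The constants are not claimed to be uniform in $(w,\epsilon)$. The scale of the Lipschitz assumption also matters. Under the stronger assumption that the logits of $\mu$ are $L$-Lipschitz, the plug-in error is $O(h)$ in every phase (Appendix A.8). Outcomes with more than two classes are not covered.

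## A PROOFS

### A.1 Proof of Proposition 3.1

For $y\in[0,1-\epsilon]$, the point $z_a=y+\epsilon p_a$ satisfies

$$z_a\ge\epsilon p_a,\qquad 1-z_a\ge\epsilon(1-p_a),\qquad\text{and hence}\qquad|\ell'(z_a,p_a)|\le1/\epsilon.\tag{3}$$

In particular, $0\le-p_a\log z_a\le-p_a\log(\epsilon p_a)\to0$ as $p_a\to0$, and likewise at 1. So $F_p(y)$ is jointly continuous on its compact domain. It is strictly convex in $y$, so its minimizer is unique and continuous in $p$. For interior $p$ we have $F_p'(0)<0<F_p'(1-\epsilon)$, which gives the first-order equation.

It remains to show that $z_a^*=b(p)+\epsilon p_a$ minimizes $\sum_aw_a\ell(z_a,p_a)$ subject to $|z_a-z_{a'}|\le\epsilon|p_a-p_{a'}|$ for all $a,a'$. First let $p$ be interior. The numbers $\lambda_a=w_a\ell'(z_a^*,p_a)$ sum to zero, and $\lambda_a$ has the sign of $b(p)-(1-\epsilon)p_a$. If $\lambda_a>0>\lambda_{a'}$, then $p_a<p_{a'}$, so every feasible $z$ satisfies $z_{a'}-z^*_{a'}\le z_a-z_a^*$. Hence there is a number $\kappa$ with $\lambda_a(z_a-z_a^*-\kappa)\ge0$ for all $a$. Summing gives $\sum_a\lambda_a(z_a-z_a^*)\ge0$, and convexity proves optimality.

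For general $p$ and feasible $z$ of finite loss, set $p^\tau=(1-2\tau)p+\tau$ and $z^\tau=(1-2\tau)z+\tau$. Then $z^\tau$ is feasible for $p^\tau$. Since $\tau\log\tau\to0$, we have $\ell(z_a^\tau,p_a^\tau)\to\ell(z_a,p_a)$. Letting $\tau\downarrow0$ in the interior inequality proves the claim. By injectivity, these pointwise minimizers define a predictor. ∎

### A.2 Proof of Theorem 3.2

Write $b=b(p)$, $z_a=b+\epsilon p_a$ and $H=\sum_aw_a\ell''(z_a,p_a)\ge1$. Implicit differentiation gives

$$\frac{\partial b}{\partial p_a}=\frac{w_a}{H}\left\{\frac1{z_a(1-z_a)}-\epsilon\ell''(z_a,p_a)\right\}.\tag{4}$$

Since $b(1-p)=1-\epsilon-b(p)$, we may assume $b\le(1-\epsilon)/2$. Then $1-z_a\ge(1-\epsilon)/2$ and $z_a\ge b$, so

$$\|\nabla b\|_1\le\epsilon+C/D,\qquad D:=bH.$$

It suffices to prove $D\ge cr^{1-\alpha}$.

Put $\theta_a=b/z_a$, so that $p_a/z_a=(1-\theta_a)/\epsilon$. Then

$$D\ge b,\qquad D\ge\frac{w_abp_a}{z_a^2}=\frac{w_a\theta_a(1-\theta_a)}\epsilon\quad\text{for each }a.\tag{5}$$

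Let $T=\{a:\epsilon p_a>b\}=\{a:\theta_a<1/2\}$, and let $S$ be its complement. By (5), $\theta_a\le CD$ on $T$ and $1-\theta_a\le CD$ on $S$. Therefore

$$\sum_aw_a\frac{p_a}{z_a}=\frac{w(T)}\epsilon+O(D).$$

Define $g(s)=(1-\epsilon)s/(1-\epsilon s)$. This is an increasing bijection of $[0,1]$ with $(1-\epsilon)s\le g(s)\le s$. We have

$$\frac{1-p_a}{1-z_a}=1-g(p_a)+O(b),$$

and $g(p_a)\le b/\epsilon$ on $S$. The first-order equation $\sum_aw_ap_a/z_a=\sum_aw_a(1-p_a)/(1-z_a)$ thus becomes

$$\sum_{a\in T}w_ag(p_a)=1-\frac{w(T)}\epsilon+O(D).\tag{6}$$

The left side lies in $[0,w(T)]$. Also, $1-m/\epsilon\in[0,m]$ if and only if $m\in[\epsilon/(1+\epsilon),\epsilon]$. There are finitely many sets $T$, so there is $c_0>0$ such that

$$D<c_0\quad\Longrightarrow\quad w(T)\in[\epsilon/(1+\epsilon),\epsilon].$$

If $D\ge c_0$ we are done, and this always holds in the regular phase.

Suppose $D<c_0$. Then $S$ and $T$ are both nonempty. For $a\in S$ we have $z_a\le2b$ and $p_a\ge r$, so (5) gives

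$$Db\ge cr.\tag{7}$$

Since $b\le D$, we obtain $D\ge cr^{1/2}$. This settles the critical phase.

In the borderline phase, necessarily $w(T)=\epsilon$. Then (6) gives $p_a\le CD$ for $a\in T$. For such $a$ we also have $z_a\le2p_a$, so (5) gives $D\ge cb/p_a\ge cb/D$. Thus $b\le CD^2$, and (7) yields $D\ge cr^{1/3}$. This proves (1).

For (2), move $p$ along $p^\tau=(1-2\tau)p+\tau$, $0\le\tau\le h$. Each coordinate moves at speed at most 1. Its distance from $\{0,1\}$ is at least $\rho+\tau/2\ge\tau(\rho+h)/(2h)$. By (1) and continuity at $\tau=0$,

$$|b(p)-b(p^h)|\le C(\rho+h)^{\alpha-1}\int_0^h(\tau/h)^{\alpha-1}d\tau\le Ch(\rho+h)^{\alpha-1}.$$

The same holds for $p'$. Finally, apply (1) with $r=\rho+h/2$ on the segment between $p^h$ and $(p')^h$. ∎

### A.3 Lemmas for the lower bounds

Let $T$ be a nonempty proper set of groups, with complement $S$ and mass $m=w(T)$. For $0<s<v<1$, let $p(s)$ be the vector equal to $s$ on $S$ and to $v$ on $T$. Define

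$$b_s=b(p(s)),\qquad f_s(y)=(1-m)\ell(y+\epsilon s,s),\qquad k(y)=m\,\ell(y+\epsilon v,v),$$

$$\lambda_s=f_s'(b_s)=-k'(b_s),\qquad B_s(y)=f_s(y)-f_s(b_s)-\lambda_s(y-b_s)\ge0.$$

A *hard segment of scale $(t,d)$* consists of $T$, $v$ and a closed interval $I\subset(0,v)$ of length $3t$ with the following properties.

- **(H1)** $c\le\lambda_s\le1$ for all $s\in I$.
- **(H2)** $b_{s'}-b_s\ge3d$ for $s$ in the lowest third and $s'$ in the highest third of $I$.
- **(H3)** $B_s(y)\ge ct$ whenever $s\in I$, $y+\epsilon s\in[0,1]$ and $|y-b_s|\ge d$.

**Lemma 1 (existence of hard segments).**

*(a) In every phase there is a hard segment with $I\cup\{v\}\subset[1/4,3/4]$ whose scale $(t_1,d_1)$ depends only on $(w,\epsilon)$.*

*(b) If $\alpha<1$, there is $t_0>0$ such that for every $0<t\le t_0$ there is a hard segment of scale $(t,ct^\alpha)$ with $I\cup\{v\}\subset[t,1-t]$.*

*Proof.* (a) Take any $T$ and $v=1/2$. At $s=v$ all predictions equal $1/2$, so $\lambda_s=0$, and (4) gives $db_s/ds=(1-m)(1-\epsilon)>0$. For $s<v$, the residual $b_s-(1-\epsilon)s$ on $S$ exceeds the residual $b_s-(1-\epsilon)v$ on $T$. The first-order equation forces them to have opposite signs, so $\lambda_s>0$. By continuity, (H1) and (H2) hold on $I=[\frac12-4t_1,\frac12-t_1]$ for small $t_1$ and some $d_1>0$. Property (H3) follows from $f_s''\ge1-m$.

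(b) Take $I=[t,4t]$, and write $s=\sigma t$ and $y=\xi t^\alpha$. We choose $T$ and $v$ so that, as $t\to0$,

$$t^{\alpha-1}F'_{p(s)}(y)\ \longrightarrow\ \Psi_\sigma(\xi):=\kappa_1\xi-\kappa_0-(1-m)\frac\sigma\xi,\tag{8}$$

with constants $\kappa_1>0$ and $\kappa_0\ge0$. The convergence will be uniform for $\sigma\in[1,4]$ and $\xi$ in compact subsets of $(0,\infty)$.

*Critical phase.* Choose $T$ with $m\in[\epsilon/(1+\epsilon),\epsilon)$. There is $v_*\in(0,1]$ with $mg(v_*)=1-m/\epsilon$. Set $v=v_*-t$. Since $\epsilon v_*\in(0,1)$, Taylor expansion gives

$$\ell'(y+\epsilon s,s)=1+y-s/y+O(t),$$

$$\ell'(y+\epsilon v,v)=1-g(v_*)-1/\epsilon+\ell''(\epsilon v_*,v_*)\,y+O(t).$$

With weights $1-m$ and $m$, the constant terms cancel. This gives (8) with $\kappa_1=1-m+m\ell''(\epsilon v_*,v_*)$ and $\kappa_0=0$.

*Borderline phase.* Choose $T$ with $m=\epsilon$, and set $v=t^{1/3}$. Then

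$$\ell'(y+\epsilon s,s)=1-(\sigma/\xi)\,t^{1/3}+O(t^{2/3}),$$

$$\ell'(y+\epsilon v,v)=1-1/\epsilon+\{\xi/\epsilon^2-(1-\epsilon)\}\,t^{1/3}+O(t^{2/3}).$$

The constant terms cancel again. This gives (8) with $\kappa_1=1/\epsilon$ and $\kappa_0=\epsilon(1-\epsilon)$.

In both phases, $4t<v\le1-t$ for small $t$. The function $\Psi_\sigma$ has derivative at least $\kappa_1$ and a unique zero $\xi_\sigma>0$, which increases strictly with $\sigma$. Since $F'_{p(s)}$ is increasing, (8) implies

$$b_{\sigma t}/t^\alpha\to\xi_\sigma\quad\text{uniformly for }\sigma\in[1,4].$$

Consequently $\lambda_s\to1-m$ uniformly, which gives (H1). Property (H2) holds with $d=t^\alpha\min\{(\xi_3-\xi_2)/4,\ \xi_1/2\}$.

For $|y-b_s|\le d$ we have $0<y+\epsilon s\le Ct^\alpha$, so $f_s''(y)\ge ct^{1-2\alpha}$. Hence $B_s(b_s\pm d)\ge ct$. Convexity of $B_s$ gives (H3). ∎

The next lemma shows that disagreement between the offsets of $S$ and $T$ costs risk in one direction and fairness in the other.

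**Lemma 2 (cost of disagreement).** *Fix a hard segment and a model in which $\mu(u)=p(s(u))$ with $s(u)\in I$. For a predictor $\phi$, define*

$$y_S(u)=\sum_{a\in S}\frac{w_a\phi_a(u)}{1-m}-\epsilon s(u),\qquad y_T(u)=\sum_{a\in T}\frac{w_a\phi_a(u)}m-\epsilon v.$$

*Then*

$$\operatorname{Err}(\phi)\ge c\,\mathbb E\big[B_{s(U)}(y_S(U))+|y_S(U)-y_T(U)|\big].$$

*Proof.* Fix $u$. By Jensen's inequality and the convexity of $k$, the conditional risk of $\phi$ minus that of $\phi^\epsilon$ is at least

$$f_s(y_S)+k(y_T)-f_s(b_s)-k(b_s)\ge B_s(y_S)+\lambda_s(y_S-y_T).$$

Averaging over pairs in $S\times T$ gives $V_\phi(u)\ge(y_T-y_S)_+$. Since $\lambda_s\le1$, the conditional risk difference plus $2V_\phi(u)$ is at least $B_s(y_S)+\lambda_s|y_S-y_T|$. Its expectation is at most $3\operatorname{Err}(\phi)$, and (H1) finishes the proof. ∎

We now construct two models. Fix a hard segment of scale $(t,d)$ and $0<h\le t$. Put $\eta=h/L$ and $P=6t/L$. Let $s(\cdot)$ be a $P$-periodic triangular wave with slopes $\pm L$ and range $I$. For $j\in\{0,1\}$, model $j$ is given by

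$$\mu(x,a)=\begin{cases}s(x),&a\in S,\\ v,&a\in T,\end{cases}\qquad x_a(u)=\begin{cases}u,&a\in S,\\ u+j\eta,&a\in T.\end{cases}\tag{9}$$

Write $\operatorname{Err}_j$ for the error in model $j$.

**Lemma 3 (two models).** *Suppose that either (i) $U$ is uniform on the circle $\mathcal X=\mathbb R/P\mathbb Z$, or (ii) $\mathcal X=\mathbb R$, $L=1$ and $U\sim N(0,1)$. Then every predictor satisfies*

$$\operatorname{Err}_0(\phi)+\operatorname{Err}_1(\phi)\ge c\min\{t,\ dh/t\}.$$

*Proof.* Let $y_S(u)$ and $y_T(u)$ be the quantities of Lemma 2 in model 0. In model 1 they are $y_S(u)$ and $y_T(u+\eta)$. Hence $\operatorname{Err}_0+\operatorname{Err}_1\ge c\,\mathbb EQ(U)$, where

$$Q(x)=B_{s(x)}(y_S(x))+|y_S(x)-y_T(x)|+|y_S(x)-y_T(x+\eta)|.$$

Fix $x$ and consider the points $u_i=x+i\eta$ for $0\le i\le N:=\lceil P/\eta\rceil\le7t/h$. We claim that

$$\sum_{i=0}^NQ(u_i)\ge c\min\{d,\ t^2/h\}.\tag{10}$$

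The triangle inequality through $y_T(u_{i+1})$ shows that the sum is at least $\sum_{i<N}|y_S(u_{i+1})-y_S(u_i)|$. So (10) holds if two of the values $y_S(u_i)$ differ by at least $d$.

Suppose that no two do. Call $u_i$ *low* or *high* if $s(u_i)$ lies in the lowest or highest third of $I$. By (H2), a low point and a high point cannot both satisfy $|y_S(u_i)-b_{s(u_i)}|<d$. By (H3), either all low points or all high points therefore have $Q(u_i)\ge ct$.

Within $[x,x+P]$, the wave lies in its lowest third on at most two intervals of total length $P/3$. One of them has length at least $P/6=t/L$. Thus at least $\lfloor t/h\rfloor\ge t/(2h)$ indices are low, and the same holds for high indices. This proves (10).

In case (i), averaging (10) over the circle turns its left side into $(N+1)\mathbb EQ(U)$. In case (ii), average over $x\in[0,1]$. Since $t\le1/3$, all $u_i$ lie in $[0,4]$, where the normal density is bounded below. The averaged left side is then at most $C(N+1)\mathbb EQ(U)$. In both cases, $N+1\le8t/h$ completes the proof. ∎

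### A.4 Proof of Theorem 5.1

*Upper bound.* Fix $u$. The vector passed to $b$ by each group lies in $[\rho,1-\rho]^K$ and is within $h$ of $\mu(u)$. By (2),

$$|\hat\phi_a(u)-\phi_a^\epsilon(u)|\le Ch(\rho+h)^{\alpha-1}.$$

This bounds the violation, and by (3) it also bounds the risk difference.

*Lower bound.* If $\alpha<1$ and $\max\{\rho,h\}\le t_0$, use Lemma 1(b) with $t=\max\{\rho,h\}$. Otherwise use Lemma 1(a), taking $h_0\le t_1$. In either case $h\le t$, all probabilities lie in $[\rho,1-\rho]$, and $dh/t\ge ch(\rho+h)^{\alpha-1}$.

Divide $I$ into $\lceil3t/h\rceil\le4t/h$ equal pieces. By (H2), one piece $[s,s']$ satisfies

$$s'-s\le h,\qquad b_{s'}-b_s\ge\frac{3dh}{4t}.$$

Let $\mathcal X=\{0,\eta_G\}\subset\mathbb R$, with $\mu(0,\cdot)=p(s')$ and $\mu(\eta_G,\cdot)=p(s)$. Let $U$ take a single value, with $x_a(u)=0$ for all $a$. Set $\hat G(x,a,a')=\eta_G$ for $a\in T$ and $a'\in S$, and $\hat G(x,a,a')=x$ otherwise.

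The groups in $S$ receive their optimal predictions. The groups in $T$ receive the offset $b_s$ in place of $b_{s'}$. By convexity and (H1),

$$R(\hat\phi)-R(\phi^\epsilon)=k(b_s)-k(b_{s'})\ge\lambda_{s'}(b_{s'}-b_s)\ge c\,dh/t.$$

Exchanging $s$ and $s'$ in the construction gives an instance with $V(\hat\phi)=b_{s'}-b_s$. ∎

### A.5 Proof of Proposition 5.2

The envelope $\bar\mu$ is $L$-Lipschitz and satisfies $\mu-\eta_\phi\le\bar\mu\le\hat\mu\le\mu+\eta_\phi$. Hence $\tilde\mu$ is $L$-Lipschitz with values in $[r,1-r]$, where $r=(\rho+t)/6$.

Fix $u$ and write

$$p=\mu(u),\qquad q_a=\tilde\mu(x_a(u),a),\qquad z_a=b(q)+\epsilon q_a,\qquad z_a^*=b(p)+\epsilon p_a.$$

*Cost of smoothing.* We adapt the duality-gap bound for log barriers (Boyd & Vandenberghe, 2004, §11.2). Put

$$e_a=(1+2t)q_a-p_a,\qquad e_a'=(1+2t)(1-q_a)-(1-p_a).$$

Both are nonnegative, and $e_a+e_a'=2t$. Moreover, $(1+2t)|q_a-p_a|=|e_a-2tp_a|\le2t$, and

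$$\ell'(z_a,p_a)=(1+2t)\ell'(z_a,q_a)+\frac{e_a}{z_a}-\frac{e_a'}{1-z_a}.$$

Use convexity, together with $(z_a-z_a^*)/z_a\le1$ and $(z_a^*-z_a)/(1-z_a)\le1$. This gives

$$\begin{aligned}\sum_aw_a\{\ell(z_a,p_a)-\ell(z_a^*,p_a)\}&\le\sum_aw_a\ell'(z_a,p_a)(z_a-z_a^*)\\&\le2t+(1+2t)\sum_aw_a\ell'(z_a,q_a)\{b(q)-b(p)+\epsilon(q_a-p_a)\}\\&\le4t.\end{aligned}$$

In the last step, the term containing $b(q)-b(p)$ vanishes by the first-order equation, and $|\ell'(z_a,q_a)|\le1/\epsilon$ by (3). We also have $|z_a-z_{a'}|\le\epsilon|p_a-p_{a'}|+4t$.

*Cost of the generator.* The vector passed to $b$ by group $a$ lies in $[r,1-r]^K$ and is within $h$ of $q$. By (1), the actual prediction differs from $z_a$ by at most $Ch(\rho+t)^{\alpha-1}$. Both predictions lie in $[\epsilon q_a,\epsilon q_a+1-\epsilon]$. On this interval $|\ell'(\cdot,p_a)|\le3/\epsilon$, because $p_a\le3q_a$ and $1-p_a\le3(1-q_a)$. Adding the two costs proves both bounds. ∎

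### A.6 Proof of Theorem 5.3

Write $\psi=h(\rho+h^\gamma)^{\alpha-1}$, and note that $1+\gamma(\alpha-1)=\gamma$.

*Upper bound.* Take $t=2\eta_\phi+\psi$, which is at most 1 for small $h_0$. If $\rho\le h^\gamma$, then $\psi\ge h^\gamma/2$. Hence $\rho+t\ge(\rho+h^\gamma)/2$ for every $\rho$. Proposition 5.2 gives $\operatorname{Err}(\tilde\phi_t)\le C(\eta_\phi+\psi)$.

*Lower bound for the generator.* Use the models (9) on the circle, with $\hat G(x,a,a')=x$ and $\hat\mu=\mu$. The generator error is at most $\eta=\eta_G$. In both models $X$ is uniform and independent of $A$, so a method receives identical inputs. By Lemma 3, its expected error is at least $c\min\{t,dh/t\}$ in one of them.

If $\alpha<1$ and $\max\{\rho,h^\gamma\}\le t_0$, use Lemma 1(b) with $t=\max\{\rho,h^\gamma\}\ge h$. Since $t^{2-\alpha}\ge h$, the bound is at least $cht^{\alpha-1}\ge c\psi$. Otherwise $\psi\le Ch$, and Lemma 1(a) gives the bound $ch$. In both cases the probabilities lie in $[\rho,1-\rho]$, as required.

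*Lower bound for the Bayes predictor.* Use Lemma 1(a), and let $\mathcal X$ and the latent space be single points. Put $s=\min I$ and $\hat\mu=p(s)$. The true probabilities may be $p(s)$ or $p(s+\eta_\phi)$, and $s+\eta_\phi\in I$ because $h_0\le t_1$. For a fixed predictor, the values of $y_S-y_T$ in these two models differ by $\epsilon\eta_\phi$. By Lemma 2, the two errors sum to at least $c\eta_\phi$.

The larger of the two lower bounds is at least $c(\eta_\phi+\psi)$. ∎

### A.7 Proof of Corollary 6.1

*Upper bound.* Let $\hat\tau_a$ be the sample mean of $X$ in group $a$, or 0 if the group count $N_a$ is zero. Then

$$\mathbb E(\hat\tau_a-\tau_a)^2\le\mathbb E\frac2{N_a+1}\le\frac2{nw_a}.$$

The generator $\hat G(x,a,a')=x+\hat\tau_{a'}-\hat\tau_a$ has error at most $h=2\max_a|\hat\tau_a-\tau_a|$, so $\mathbb Eh\le Cn^{-1/2}$. Apply Proposition 5.2 conditionally on the sample, with $t=n^{-\gamma/2}$ and $\rho=\eta_\phi=0$. Taking expectations gives $Cn^{-\gamma/2}$.

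*Lower bound.* We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Take the models (9) in case (ii), with $h=\eta=n^{-1/2}$. Use Lemma 1(b) with $t=h^\gamma$ if $\alpha<1$, and Lemma 1(a) otherwise. By Lemma 3, every predictor has $\operatorname{Err}_0+\operatorname{Err}_1\ge ch^\gamma$.

The two sample laws $\mathbb P_0$ and $\mathbb P_1$ have Kullback–Leibler divergence $nm\eta^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since errors are nonnegative,

$$\mathbb E_0\operatorname{Err}_0+\mathbb E_1\operatorname{Err}_1\ge ch^\gamma\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge\frac c2\,n^{-\gamma/2}.\qquad∎$$

### A.8 Proof of the claim on Lipschitz logits

By the Cauchy–Schwarz inequality,

$$\frac1{z(1-z)}=\frac1z+\frac1{1-z}\le\sqrt{\frac{\ell''(z,p)}{p(1-p)}}.$$

Substituting in (4) and using $\sum_aw_a\sqrt{\ell''(z_a,p_a)}\le\sqrt H\le H$ gives

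$$\sum_ap_a(1-p_a)\left|\frac{\partial b}{\partial p_a}\right|\le\frac12+\frac\epsilon4\le1.$$

Thus $b$ is 1-Lipschitz in the logits of $p$, in the supremum norm. If the logits of $\mu$ are $L$-Lipschitz, then $|\hat\phi_a(u)-\phi^\epsilon_a(u)|\le h$. Hence $V(\hat\phi)\le2h$, and (3) gives $R(\hat\phi)-R(\phi^\epsilon)\le h/\epsilon$. ∎
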